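# A SHORT CONSISTENCY PROOF FOR FACTORIZED ESTIMATORS OF SPARSE NONPARAMETRIC COVARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li stated a uniform spectral-norm rate for a thresholded and shrunken kernel estimator of a sparse, covariate-dependent covariance matrix, for samples with stretched-exponential tails and mixing coefficients. We give a short, self-contained proof of this rate and of its consequences for the inverse matrix and for estimated thresholds. The proof uses no coupling and quotes no concentration inequality. The printed statement is false without amendments, so we prove a corrected one. We assume bounded conditional fourth moments, two bounded derivatives of the covariances and a sufficiently large threshold constant. We correct two definitions, and we stay away from the ends of the design interval unless the bandwidth is small. Counterexamples show that none of these amendments can simply be omitted. The rates are unchanged, and several of the original hypotheses are removed.

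*MSC subject classifications:* Primary 62G08, 62M10; secondary 60E15.

*Keywords and phrases:* Nonparametric covariance model, strong mixing, thresholding, shrinkage, uniform consistency.

## 1. Introduction

In finance, neuroimaging and environmental science, the covariance matrix $\Sigma(u)$ of a long response vector often varies with a covariate $u$. Yin et al. [15] estimated it by kernel smoothing. Chen and Leng [4] treated high dimensions for independent samples by adding the thresholding of Bickel and Levina [1]. Related estimators for time series are studied in [3, 6, 14]. Zhang and Li [16] smooth variances and correlations with separate bandwidths, threshold the correlations, and then shrink towards a multiple of the identity in the manner of Ledoit and Wolf [10]. Their main result, Theorem 3.3, gives the uniform rate $m_p(u)\sqrt{\log(p/h)/(nh)}$ for strongly mixing samples. Here $n$ is the sample size, $p$ the dimension, $h$ the bandwidth and $m_p(u)$ the row sparsity.

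Their argument handles the density, the mean and the covariance in turn, and relies on a series of supplementary lemmas for the deviation bounds and the shrinkage step. The hard part is to control kernel sums under mixing. The bandwidth conditions in [16] have the form produced by the Bernstein inequality of Merlevède, Peligrad and Rio [12], whose proof combines a Cantor-type construction, dyadic induction, adaptive truncation and coupling. Other uniform results for kernel averages, such as [8, 11], also quote an exponential inequality for mixing sequences. A direct application of Rio's simpler Fuk–Nagaev inequality [13, Theorem 6.2] costs a factor $\log^2(p/h)$ in the required size of $nh$, compared with condition (3.1) below.

In this paper we replace all of this with one proposition, proved from first principles with one truncation level and one block length. Three observations keep the proof short.

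1. After truncation, a block sum can be large only if at least two of its terms contribute. Two visits to the same kernel window are rare, so Hölder's inequality bounds the exponential moment of a block.
2. Dividing the exponential of each block sum by its conditional expectation gives a product with mean one. Markov's inequality then combines the blocks, and no independent copies are needed.
3. The shrinkage weight requires only an upper bound on weighted fourth powers. After rescaling, these are dominated by squares, so the same proposition covers them.

Theorem 3.3 of [16] cannot be proved exactly as printed, because it is false in that form. Section 3 lists our amendments and Section 4 gives a counterexample for each. All references to [16] are to the main text of the manuscript. We have not seen its supplement or any later version.

Several ingredients are borrowed. Alternating blocks go back to Bernstein, and the covariance bound (A.2) is due to Ibragimov [9]; see also [13]. The mean-one product is the classical device behind martingale tail bounds such as Freedman's [7]. Dedecker and Merlevède [5] earlier replaced the coupling of blocks by a martingale approximation, which they followed with a Rosenthal-type inequality. Comparing $|x|$ with $|x|^\theta$ below a truncation level is standard for semiexponential tails [2]. The grid argument and the separation of short and long lags are standard in kernel estimation [8]. The thresholding step is from [1], and the use of (C7) to control the shrinkage weight follows [16]. Our contribution is the two-visit bound and the way it is combined with these tools.

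Section 2 recalls the estimator and Section 3 states the results. Section 4 contains the counterexamples and Section 5 a brief discussion. The results of Section 3 are proved in the Appendix.

For a $p\times p$ matrix $A$, let $\|A\|$ be the spectral norm, $\|A\|_{\max}$ the largest absolute entry, and $\|A\|_F=\{\operatorname{tr}(AA^T)/p\}^{1/2}$. Thus $\|A\|_F\le\|A\|$. The map $\Pi A=A-p^{-1}\operatorname{tr}(A)I_p$ is an orthogonal projection for $\|\cdot\|_F$, and $\|\Pi A\|\le2\|A\|$. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. We write $I(\cdot)$ for an indicator and "w.h.p." for "with probability tending to one". The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the constants in the hypotheses and may change between occurrences. All bounds are for sufficiently large $n$.

## 2. Methodology

Let $(\mathbf y_i,u_i)$, $1\le i\le n$, be possibly dependent observations, each distributed as $(Y,U)\in\mathbb R^p\times[a,b]$. The dimension and the law may vary with $n$. Put
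$$\boldsymbol\mu(u)=E[Y\mid U=u],\qquad \Sigma(u)=(\sigma_{jk}(u))=\operatorname{cov}(Y\mid U=u),$$
and let $R(u)$ be the corresponding correlation matrix. For a kernel $K$, write
$$K_\eta(z)=\eta^{-1}K(z/\eta),\qquad w_{i\eta}(u)=\frac{K_\eta(u_i-u)}{\sum_{l=1}^nK_\eta(u_l-u)}.$$
Throughout, $\eta$ is any of four deterministic bandwidths $h,h_1,h_2,h_3$, and
$$L=\log(p/h),\qquad \tau=\tau_{np}=\sqrt{L/(nh)}.$$

*The plug-in estimator.* Define
$$\hat{\boldsymbol\mu}(u)=\sum_iw_{ih_1}(u)\mathbf y_i,\qquad \mathbf r_i=\mathbf y_i-\hat{\boldsymbol\mu}(u_i),\qquad \hat\Sigma_\eta(u)=(\hat\sigma_{\eta,jk}(u))=\sum_iw_{i\eta}(u)\mathbf r_i\mathbf r_i^T.$$
Let $\hat Q(u)$ be the diagonal part of $\hat\Sigma_{h_2}(u)$, and set
$$\hat R(u)=\sum_iw_{ih_3}(u)\tilde{\mathbf y}_i\tilde{\mathbf y}_i^T,\qquad \tilde{\mathbf y}_i=\hat Q(u)^{-1/2}\mathbf r_i.$$
This is the definition in Section 2 of [16]. The appendix of [16] uses $\tilde{\mathbf y}_i=\hat Q(u_i)^{-1/2}\mathbf r_i$ instead, and our theorems cover both versions. For a threshold function $t_0(u)$, let
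$$\hat R^{(t)}_{jk}(u)=\hat R_{jk}(u)\,I\big(|\hat R_{jk}(u)|>t_0(u)\tau\big),\qquad \hat\Sigma^{(t)}(u)=\hat Q(u)^{1/2}\hat R^{(t)}(u)\hat Q(u)^{1/2}.$$

*Shrinkage.* Suppressing the argument $u$, put $\hat\alpha_p=\|\Pi\hat\Sigma^{(t)}\|_F$ and
$$\hat\beta_p^2=\frac1p\sum_{j,k}I\big(|\hat\sigma_{h,jk}|>t_0\tau\big)\sum_iw_{ih}^2\,(r_{ij}r_{ik}-\hat\sigma_{h,jk})^2.$$
The estimator of [16] can then be written as
$$\hat\Sigma^{(st)}=\hat\Sigma^{(t)}-\hat\rho\,\Pi\hat\Sigma^{(t)},\qquad \hat\rho=\frac{\hat\beta_p^2}{\hat\alpha_p^2+\hat\beta_p^2}.\tag{2.1}$$

## 3. Theory

Let $\alpha(k)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $i$, all events $E$ determined by the observations up to time $i$, and all events $F$ determined by those from time $i+k$ on. Put
$$m_p(u)=\max_j\sum_kI(\sigma_{jk}(u)\ne0),\qquad \alpha_p(u)=\|\Pi\Sigma(u)\|_F.$$
We number the conditions as in [16]. Their constants do not depend on $n$, $p$, the indices or $u\in[a,b]$.

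**(C1)** $K$ is a bounded, Lipschitz, symmetric probability density with $\int z^2K(z)\,dz<\infty$.

**(C2)** On $[a,b]$, the density $g$ of $U$ is Lipschitz and bounded away from zero. The pairs $(u_i,u_l)$, $i\ne l$, have uniformly bounded densities.

**(C3)** $\alpha(k)\le\exp(-\tau_2k^{\kappa_2})$ for $k\ge1$, where $\tau_2>0$ and $0<\kappa_2<1$.

**(C4)** $P(|Y_j|>v)\le\exp(1-\tau_1v^{\kappa_1})$ for $v>0$, where $\tau_1>0$ and $0<\kappa_1\le1$.

**(C5)** The functions $\mu_j$ are uniformly bounded and uniformly Lipschitz.

**(C6)** $\sigma_{jj}(u)\ge\sigma_0>0$.

**(C7)** $\tau/\{L\inf_u\alpha_p^2(u)\}=O(1)$ and $\sup_um_p(u)\tau/\alpha_p(u)=o(1)$.

**(C8)** $\|\Sigma(u)\|\le s_1$.

**(C9)** $\lambda_{\min}(\Sigma(u))\ge s_{0p}$, for a sequence with $s_{0p}/\{\sup_um_p(u)\tau\}^{1/2}\to\infty$.

**(C10)** The estimated threshold satisfies $\sup_u|\hat t_0(u)-t_0(u)|=o_p(1)$.

We add a moment condition and a smoothness condition.

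**(M)** $E[Y_j^4\mid U]\le C$.

**(S)** The functions $\sigma_{jk}$ have uniformly bounded first and second derivatives.

Condition (M) is automatic if (C4) is read conditionally on $U$. Condition (S) quantifies the smoothness assumed informally in Section 2 of [16].

Let $\theta=\kappa_1/2$ and $1/\gamma_2=1/\theta+1/\kappa_2$. As $n\to\infty$, the bandwidths are to satisfy
$$h\to0,\qquad h_1\asymp h_2\asymp h_3\asymp h,\qquad nh^5=O(L),\qquad L^{2/\gamma_2-1}=O(nh).\tag{3.1}$$
Let $d(u)=\min(u-a,b-u)$. The rates are uniform over any set $J=J_n\subseteq[a,b]$ such that
$$\sup_{u\in J}\delta(u)=O(\tau),\qquad\text{where }\ \delta(u)=\frac{h^2}{d(u)+h}.\tag{3.2}$$
Since (3.1) gives $h^2=O(\tau)$, every fixed compact subinterval of $(a,b)$ qualifies. The whole of $[a,b]$ qualifies when $nh^3=O(L)$.

The population counterpart of a kernel average is
$$S_\eta f(u)=\frac{\int_a^bK_\eta(v-u)f(v)g(v)\,dv}{\int_a^bK_\eta(v-u)g(v)\,dv}.$$
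The following proposition is the only place where mixing is used.

**PROPOSITION 3.1.** *Assume (C1)–(C3) and (3.1). Let $\Phi=\Phi_n$ be a family of at most $p^2$ deterministic functions such that, for fixed $c_0,C_0>0$,*
$$E\exp\big(c_0|\phi(Y,U)|^\theta\big)\le C_0,\qquad E[\phi(Y,U)^2\mid U]\le C_0\qquad(\phi\in\Phi).\tag{3.3}$$
*Put $f_\phi(v)=E[\phi(Y,U)\mid U=v]$. Then w.h.p., for all $\phi\in\Phi$ and $u\in[a,b]$,*
$$\Big|\sum_iw_{i\eta}(u)\phi(\mathbf y_i,u_i)-S_\eta f_\phi(u)\Big|\le C\tau,\qquad \max_iw_{i\eta}(u)\le\frac C{nh}.$$

It yields all the entrywise bounds that we need.

**THEOREM 3.1.** *Assume (C1)–(C5), (M) and (3.1). Then w.h.p., for all $j,k$ and $u\in[a,b]$,*
$$|\hat\sigma_{\eta,jk}(u)-S_\eta\sigma_{jk}(u)|\le C\tau,\tag{3.4}$$
$$\sum_iw_{ih}^2(u)(1+r_{ij}^4)\le\frac C{nh}.\tag{3.5}$$
*If (C6), (S) and (3.2) also hold, there is a constant $C_1$ such that w.h.p., for all $u\in J$,*
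$$\|\hat\Sigma_\eta(u)-\Sigma(u)\|_{\max}\le C_1\tau,\qquad\|\hat R(u)-R(u)\|_{\max}\le C_1\tau.\tag{3.6}$$

The main result is the corrected form of Theorem 3.3 of [16].

**THEOREM 3.2.** *Assume (C1)–(C8), (M), (S), (3.1) and (3.2). Let $t_a\le t_0(u)\le t_b$, where $t_a>C_1$ and $t_b$ are constants. Then, uniformly in $u\in J$,*
$$\|\hat\Sigma^{(st)}(u)-\Sigma(u)\|=O_p\big(m_p(u)\tau\big).$$
*If (C9) also holds, then, uniformly in $u\in J$,*
$$\begin{aligned}
\|\hat\Sigma^{(st)}(u)\Sigma(u)^{-1}-I_p\|&=O_p\big(m_p(u)\tau s_{0p}^{-1}\big)=o_p\big(\sqrt{m_p(u)\tau}\big),\\
\|\Sigma(u)\hat\Sigma^{(st)}(u)^{-1}-I_p\|&=O_p\big(m_p(u)\tau s_{0p}^{-1}\big)=o_p\big(\sqrt{m_p(u)\tau}\big),\\
\|\hat\Sigma^{(st)}(u)^{-1}-\Sigma(u)^{-1}\|&=O_p\big(m_p(u)\tau s_{0p}^{-2}\big)=o_p(1).
\end{aligned}$$
*Under (C10), these conclusions remain true with $\hat t_0$ in place of $t_0$.*

*Comparison with the printed statement.* The rates are those of [16]. We have made six amendments:

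1. the range of $u$ is restricted by (3.2);
2. condition (S) is added;
3. condition (M) is added;
4. $m_p$ counts nonzero entries, where [16] counts positive ones;
5. the threshold function is bounded and exceeds a constant determined by the model, as in [1];
6. (C9) bounds $\lambda_{\min}(\Sigma)$ from below, where [16] bounds $\|\Sigma\|$.

The remaining hypotheses follow from the printed ones. In particular, [16] assumes that $\mu_j''$ is bounded, which gives our (C5) because $\int_a^b|\mu_j|\le CE|Y_j|\le C$.

The bandwidth conditions of [16] involve an exponent $\gamma_3$ that its main text does not define. We allow any $0<\gamma_3\le\gamma_2$, since [16] already needs $\gamma_2$ for its entrywise bound. The printed condition $\log(nph^{-4})=O((nhL)^{\gamma_3/2})$ then implies the last part of (3.1).

We do not need the printed bandwidth condition with exponent $\gamma_3(1-\gamma_3)/2$ or the lagged cross-moment bound in the printed (C6). Nor do we need second derivatives of $\boldsymbol\mu$ and $g$, or a third moment of $K$.

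## 4. Counterexamples

The examples follow the order of the six amendments and are not used in the proofs. In all of them the sample is independent, $U$ is uniform on $[0,1]$, $\boldsymbol\mu=0$, $K$ is the standard normal density, $t_0$ is constant, and residuals are standardized by $\hat Q(u)$. Except in Example 3, $Y$ is Gaussian given $U$.

Take $p=2\lceil\log n\rceil$, and let all bandwidths equal $(\log n/n)^{1/5}$, so that $\tau\asymp h^2$. Let $D=\operatorname{diag}(1,2,\dots,1,2)$, and let $\mathbf 1$ be the vector of ones. Each example has $\alpha_p\ge1/2$ and satisfies the numbered conditions and bandwidth conditions printed in [16].

Here $\hat R_{jj}=1$, so thresholding keeps the diagonal. Shrinkage preserves the trace, and therefore
$$\|\hat\Sigma^{(st)}-\Sigma\|\ge p^{-1}|\operatorname{tr}(\hat\Sigma_h-\Sigma)|.\tag{4.1}$$

*Example 1 (endpoints).* Let $\Sigma(u)=f(u)D$ with $f(u)=1+u$, so that $m_p=1$. We have $S_hf(0)-f(0)\sim h\sqrt{2/\pi}$. By (3.4) and (4.1), the error at $u=0$ is w.h.p. at least $ch$, and $h/\tau\to\infty$.

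*Example 2 (smoothness).* Take instead $f(u)=1+|u-\frac12|^{3/2}$, whose first derivative is bounded. The same argument gives an error of at least $ch^{3/2}$ at $u=\frac12$, and $h^{3/2}/\tau\to\infty$.

*Example 3 (fourth moments).* Put $\lambda(u)=1+\log(1/|u-\frac12|)$. Given $U$, let $V=\lambda(U)$ with probability $\lambda(U)^{-2}$, and $V=0$ otherwise. Let $Y=VD^{1/2}\zeta$, where $\zeta$ is a vector of independent symmetric signs, independent of $(U,V)$. Then $\Sigma=D$, and (C4) holds with $\kappa_1=1$.

Proposition 3.1 applies to $\phi=y_j$ and gives $\hat\mu_j=O(\tau)$ uniformly, w.h.p. By the triangle inequality,
$$\hat\sigma_{h,jj}(\tfrac12)^{1/2}=(D_{jj}Z)^{1/2}+O(\tau),\qquad Z=\sum_iw_{ih}(\tfrac12)V_i^2.$$
The independent centered variables $K((u_i-\frac12)/h)(V_i^2-1)$ have variance asymptotic to $ch\log^2n$ and third absolute moment $O(h\log^4n)$. By Lyapunov's theorem, $\sqrt{nh}\,(Z-1)/\log n$ has a nondegenerate normal limit. Since $\log n/\sqrt{nh}\asymp\tau\sqrt{\log n}$, (4.1) shows that the error is not $O_p(\tau)$.

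*Example 4 (negative entries).* Let $\Sigma=D-\tau\mathbf 1\mathbf 1^T$, for which the printed definition gives $m_p=1$. By (3.4), every sufficiently large $t_0$ makes the estimator diagonal w.h.p. The first row of the error then has Euclidean norm at least $\tau\sqrt{p-1}$.

*Example 5 (threshold).* Fix any $t_0>0$. For a constant $\Lambda$, let
$$\Sigma(u)=D+\Lambda\tau\,\psi\big((u-\tfrac12)/h\big)\mathbf 1\mathbf 1^T,\qquad\psi(z)=z^2e^{-z^2}.$$
Then (S) holds and $m_p(\frac12)=1$, while $S_h\sigma_{jk}(\frac12)\ge c\Lambda\tau$ for $j\ne k$. The constant in (3.4) can be chosen independently of $\Lambda$, because eventually $\sigma_{jj}\le3$.

For large $\Lambda$, therefore, w.h.p. every off-diagonal entry of $\hat\Sigma_h(\frac12)$ exceeds $3t_0\tau$ and survives thresholding. Also $\hat\alpha_p\ge1/4$ and, by (3.5), $\hat\beta_p^2\le Cp/(nh)$, so $\hat\rho=o_p(1)$. The first row of the error has norm at least $t_0\tau\sqrt{p-1}$ w.h.p. Thus no threshold constant works for all models.

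*Example 6 (invertibility).* Let $\Sigma$ be block diagonal with $2\times2$ blocks of ones. It has norm $2$, so it satisfies the printed (C9), but it has no inverse.

## 5. Discussion and conclusion

Under the conditions of Section 3, the rates of Zhang and Li follow from one uniform bound for kernel averages and elementary matrix inequalities. We do not reprove the general inequality of [12]. A single block length suffices here because the summands are localized by a kernel and pairs of design points have bounded densities, as [16] already assumes. The boundary restriction comes only from the bias of local constant smoothing: the stochastic bounds (3.4) and (3.5) hold on all of $[a,b]$.

## APPENDIX A: PROOFS

Put $\ell=\log(np)$. Condition (3.1) gives
$$h\ge n^{-1},\qquad L\le\ell\le6L,\qquad n^{-1/2}\le\tau\le C\ell^{\,1-1/\theta-1/\kappa_2},\qquad h^2\le C\tau,\qquad \ell\le C/h.\tag{A.1}$$
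Indeed, $L\to\infty$, so the last part of (3.1) gives $nh\ge1$ and $\tau\le CL^{1-1/\gamma_2}$. The bound $nh^5\le CL$ gives $h^2\le C\tau$ and $\log n\le5\log(1/h)+L$. Finally, $1/\gamma_2>3$, so $h^2\le C\tau\le C\ell^{-2}$.

Let $V$ and $V'$ be bounded functions of the observations up to time $i$ and from time $i+k$ on, respectively. Integrating over their ranges gives
$$|\operatorname{cov}(V,V')|=\Big|\iint\operatorname{cov}\big(I(V>x),I(V'>x')\big)\,dx\,dx'\Big|\le4\alpha(k)\|V\|_\infty\|V'\|_\infty.\tag{A.2}$$

**Proof of Proposition 3.1.** Add the constant function $1$ to $\Phi$, enlarging $C_0$ if necessary. Write $\phi_i=\phi(\mathbf y_i,u_i)$. Choose the truncation level and block length
$$M=(8\ell/c_0)^{1/\theta},\qquad q=\lceil(8\ell/\tau_2)^{1/\kappa_2}\rceil.$$
Then $P(|\phi_i|>M)\le C_0e^{-8\ell}$ and $\alpha(q)\le e^{-8\ell}$. By (A.1), $\tau qM\le C\ell$. Since $q/\ell$ and $M/\ell$ tend to infinity, it follows that $q,M\le1/\tau\le n$.

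*Step 1: the summands.* Fix $\phi$ and $u$, and put
$$K_i=K((u_i-u)/\eta),\qquad X_i=K_i\phi_iI(|\phi_i|\le M),\qquad \xi_i=X_i-EX_i.$$
Conditioning on $u_i$ gives $|EX_i|\le Ch$ and $EX_i^2\le Ch$. For $i\ne l$, the bounded joint density gives $E(K_iK_l)^{3/2}\le Ch^2$. By Hölder's inequality and (3.3),
$$\|X_iX_l\|_{4/3}\le\|K_iK_l\|_{3/2}\|\phi_i\|_{24}\|\phi_l\|_{24}\le Ch^{4/3}.$$
Centering changes this norm by $O(h^{3/2})$. Hence, for some fixed $c_1>0$,
$$|\xi_i|\le CM,\qquad Ee^{c_1|\xi_i|^\theta}\le C,\qquad E\xi_i^2\le Ch,\qquad\|\xi_i\xi_l\|_{4/3}\le Ch^{4/3}\quad(i\ne l).\tag{A.3}$$

Let $t=\varepsilon\tau$. Then $tq|\xi_i|\le C\varepsilon\ell\,|\xi_i|/M\le C\varepsilon\ell\,(|\xi_i|/M)^\theta$. Since $M^\theta\asymp\ell$, we can fix $\varepsilon>0$ so small that
$$tq|\xi_i|\le\min\{\ell,\ c_1|\xi_i|^\theta/8\}.\tag{A.4}$$
In particular, $t|\xi_i|\le\ell/q\le1/2$. Also $tq\le C\ell/M\le C/\ell$, because $\theta\le1/2$.

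*Step 2: one block.* In this step, sums run over a block of at most $q$ consecutive indices. Put $B=\sum\xi_i$ and $T=t\sum|\xi_i|$. We claim that
$$Ee^{tB}\le1+Ct^2qh.\tag{A.5}$$
Since $e^x\le1+x+x^2$ for $x\le1$, and $tB\le T$, we have
$$Ee^{tB}\le1+t^2EB^2+E[e^TI(T>1)].$$

For $EB^2$, use (A.3) at lags up to $h^{-1/3}$ and (A.2) at longer lags:
$$EB^2\le Cq\big\{h+h^{-1/3}h^{4/3}+qM^2\exp(-\tau_2h^{-\kappa_2/3})\big\}\le Cqh.$$
The last inequality holds because $\ell\le C/h$ makes $qM^2$ at most a fixed power of $1/h$.

For the remaining term, note that $T\le\max_itq|\xi_i|$, and that $tq|\xi_i|>1$ forces $|\xi_i|>c\ell$. By (A.4) and (A.3),
$$E[e^{4T}I(T>1)]\le\sum_iE\big[e^{c_1|\xi_i|^\theta/2}I(|\xi_i|>c\ell)\big]\le Cq\,e^{-c\ell^\theta}\le q^{-4}.$$
Each $t|\xi_i|$ is at most $1/2$, so on the event $T>1$,
$$t^2\sum_{i\ne l}|\xi_i\xi_l|=T^2-t^2\sum_i\xi_i^2\ge T^2-T/2\ge1/2.$$
Hölder's inequality now gives the two-visit bound
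$$E[e^TI(T>1)]\le2t^2\sum_{i\ne l}\|\xi_i\xi_l\|_{4/3}\,\|e^TI(T>1)\|_4\le Ct^2q^2h^{4/3}q^{-1}\le Ct^2qh.$$
This proves (A.5).

*Step 3: all blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $B_1,\dots,B_N$ be the sums over the odd-numbered blocks, so that $N\le2n/q$. Put
$$G_s=E[e^{tB_s}\mid B_1,\dots,B_{s-1}],\qquad W=\prod_{s=1}^N\frac{e^{tB_s}}{G_s}.$$
Successive conditioning gives $EW=1$. By (A.4), $|tB_s|\le\ell$, so (A.2) gives
$$E|G_s-EG_s|=\operatorname{cov}\big(e^{tB_s},\operatorname{sign}(G_s-EG_s)\big)\le4e^\ell\alpha(q)\le4e^{-7\ell}.$$
By Markov's inequality, outside an event of probability at most $5e^{-6\ell}$ we have both $\log W\le6\ell$ and $\sum_s|G_s-EG_s|\le1$. In that case, $\log x\le x-1$ and (A.5) yield
$$t\sum_sB_s=\log W+\sum_s\log G_s\le6\ell+1+\sum_s(EG_s-1)\le6\ell+1+Ct^2nh\le C\ell.$$
The same argument applies to the even-numbered blocks and to $-\phi$. Since $\ell/(tn\eta)\le C\tau$,
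$$P\Big(\Big|\frac1{n\eta}\sum_{i=1}^n\xi_i\Big|>C\tau\Big)\le20e^{-6\ell}.\tag{A.6}$$

*Step 4: uniformity.* As a function of $u$, the average in (A.6) has Lipschitz constant at most $CM/h^2\le Cn^3$. Take a grid of mesh $n^{-4}$ in $[a,b]$. There are at most $Cp^2n^4\le Ce^{4\ell}$ pairs of a function and a grid point. By a union bound, w.h.p. the average is $O(\tau)$ for all $\phi$ and all $u$.

W.h.p. no $|\phi_i|$ exceeds $M$. By the Cauchy–Schwarz inequality, truncation changes the expectation of the average by at most $Ch^{-1}e^{-4\ell}\le C\tau$. Thus w.h.p., uniformly in $\phi$ and $u$,
$$\frac1n\sum_iK_\eta(u_i-u)\phi_i=\int_a^bK_\eta(v-u)f_\phi(v)g(v)\,dv+O(\tau).$$
These integrals are bounded. For $\phi=1$ the integral is at least $\frac13\inf g$, by the symmetry of $K$. Dividing by the relation for $\phi=1$ proves the first assertion. The second follows from the same lower bound and $K_\eta\le C/h$. ∎

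**Proof of Theorem 3.1.** By (C4) and (M), every function with $|\phi(y,u)|\le C(1+y_j^2+y_k^2)$ for some $j,k$ satisfies (3.3). All functions to which we apply Proposition 3.1 are of this kind. We apply it finitely many times and work on the intersection of the resulting events. We also use the following consequence of (C1) and (C2):
$$S_\eta\big(|\cdot-u|^s\big)(u)\le Ch^s,\qquad s=1,2.\tag{A.7}$$

*Covariances.* Let $\bar\mu_j=S_{h_1}\mu_j$, which is deterministic, and put $z_{ij}=y_{ij}-\bar\mu_j(u_i)$. The proposition with $\phi=y_j$ gives $|r_{ij}-z_{ij}|\le C\tau$, and hence
$$|r_{ij}r_{ik}-z_{ij}z_{ik}|\le C\tau(1+z_{ij}^2+z_{ik}^2).\tag{A.8}$$
By (C5) and (A.7), $|\bar\mu_j-\mu_j|\le Ch$ on $[a,b]$. The cross terms have conditional mean zero, so
$$E[z_{ij}z_{ik}\mid u_i]=\sigma_{jk}(u_i)+O(h^2).$$
The proposition therefore gives $\sum_iw_{i\eta}z_{ij}z_{ik}=S_\eta\sigma_{jk}+O(\tau)$. In particular, $\sum_iw_{i\eta}z_{ij}^2\le C$. Averaging (A.8) with the weights $w_{i\eta}$ proves (3.4).

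*Fourth powers.* Take $\phi=\min(\tau y_j^4,y_j^2)$. By (M), $0\le f_\phi\le C\tau$, so $\sum_iw_{ih}\phi_i\le C\tau$. By (C4),
$$P\big(\max_{i,j}\tau y_{ij}^2>1\big)\le\exp(1+\ell-\tau_1\tau^{-\theta})\to0,$$
because (A.1) and $\kappa_2<1$ give $\tau^{-\theta}/\ell\to\infty$. Thus w.h.p. $\phi_i=\tau y_{ij}^4$ for all $i,j$, and so $\sum_iw_{ih}y_{ij}^4\le C$. Since $|r_{ij}|\le|y_{ij}|+C$ and $w_{ih}\le C/(nh)$, (3.5) follows.

*Bias.* Suppose that $f$ has bounded first and second derivatives. As $g$ is Lipschitz,
$$\{f(v)-f(u)\}g(v)=f'(u)g(u)(v-u)+O((v-u)^2).$$
By the symmetry of $K$,
$$\Big|\int_a^bK_\eta(v-u)(v-u)\,dv\Big|\le\eta\int_{|z|>d(u)/\eta}|z|K(z)\,dz\le\eta\int\frac{|z|(1+|z|)}{1+d(u)/\eta}K(z)\,dz\le C\delta(u).$$
The quadratic remainder contributes $O(h^2)=O(\delta(u))$. Hence
$$|S_\eta f(u)-f(u)|\le C\delta(u),\qquad u\in[a,b].\tag{A.9}$$
Together with (3.4) and (3.2), this gives the first bound in (3.6).

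*Correlations.* If residuals are standardized by $\hat Q(u)$, then $\hat R=\hat Q^{-1/2}\hat\Sigma_{h_3}\hat Q^{-1/2}$. The second bound in (3.6) then follows from the first and (C6).

If they are standardized by $\hat Q(u_i)$, put $\bar Q_j=S_{h_2}\sigma_{jj}\ge\sigma_0$ and $\tilde z_{ij}=z_{ij}/\bar Q_j(u_i)^{1/2}$. By (3.4), $|\tilde y_{ij}-\tilde z_{ij}|\le C\tau(1+|\tilde z_{ij}|)$, so (A.8) holds with $(\tilde y,\tilde z)$ in place of $(r,z)$. By (A.9),
$$E[\tilde z_{ij}\tilde z_{ik}\mid u_i]=R_{jk}(u_i)+O(\delta(u_i)).$$
The argument for (3.4) now gives $\hat R_{jk}=S_{h_3}R_{jk}+O(\tau+S_{h_3}\delta)$. Since $d(u)\le d(v)+|v-u|$, we have $\delta(v)\le\delta(u)(1+|v-u|/h)$, so (A.7) gives $S_{h_3}\delta\le C\delta$. By (S) and (C6), (A.9) applies to $R_{jk}$. Hence $\hat R_{jk}-R_{jk}=O(\tau+\delta)$, which is $O(\tau)$ on $J$. ∎

**Proof of Theorem 3.2.** Work on the event where (3.5) and (3.6) hold. The argument is deterministic and applies simultaneously to every $u\in J$ and every threshold value $t_0\in[C_1,t_b+1]$. Under (C10), $\hat t_0$ takes all its values in this interval w.h.p., so the last assertion needs no separate proof. We suppress $u$. Since $\alpha_p\le s_1$, (C7) implies that $m_p\tau\to0$ uniformly.

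*Thresholding.* If $\sigma_{jk}=0$, then by (3.6) neither $|\hat R_{jk}|$ nor $|\hat\sigma_{h,jk}|$ exceeds $t_0\tau$. For any entry, thresholding changes $\hat R_{jk}$ by at most $t_0\tau$. Therefore
$$|\hat\Sigma^{(t)}_{jk}-\sigma_{jk}|\le C\tau\,I(\sigma_{jk}\ne0).$$
The spectral norm of a symmetric matrix is at most its largest absolute row sum, so
$$\|\hat\Sigma^{(t)}-\Sigma\|\le Cm_p\tau.\tag{A.10}$$

*Shrinkage.* Only the pairs with $\sigma_{jk}\ne0$ contribute to $\hat\beta_p^2$, and there are at most $pm_p$ of them. As $(r_{ij}r_{ik}-\hat\sigma_{h,jk})^2\le r_{ij}^4+r_{ik}^4+C$, (3.5) gives
$$\hat\beta_p^2\le Cm_p/(nh)=Cm_p\tau^2/L.$$
Since $\Pi$ is an orthogonal projection, (A.10) and (C7) give $\hat\alpha_p\ge\alpha_p-Cm_p\tau\ge\alpha_p/2$. Using (C7) again,
$$\hat\rho\le\frac{\hat\beta_p^2}{\hat\alpha_p^2}\le Cm_p\tau\cdot\frac{\tau}{L\alpha_p^2}\le Cm_p\tau.$$
By (C8) and (A.10), $\|\Pi\hat\Sigma^{(t)}\|\le C$. It follows from (2.1) that $\Delta=\hat\Sigma^{(st)}-\Sigma$ satisfies $\|\Delta\|\le Cm_p\tau$.

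*Inverses.* Under (C9), $m_p\tau/s_{0p}=o(\sqrt{m_p\tau})$ and $m_p\tau/s_{0p}^2=o(1)$, uniformly. Thus $\lambda_{\min}(\hat\Sigma^{(st)})\ge s_{0p}-\|\Delta\|\ge s_{0p}/2$, and both $\Sigma^{-1}$ and $(\hat\Sigma^{(st)})^{-1}$ have norm at most $2/s_{0p}$. The three matrices to be bounded are
$$\Delta\Sigma^{-1},\qquad-\Delta(\hat\Sigma^{(st)})^{-1},\qquad-\Sigma^{-1}\Delta(\hat\Sigma^{(st)})^{-1}.$$
Taking norms completes the proof. ∎
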